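# False Discoveries of Global and Local Minimizers in Group SLOPE Penalized Low-Rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the false discoveries of TgSLOPE, the group SLOPE penalized low-rank tensor regression of Chen and Luo, under a column-orthogonal design and Gaussian noise of known variance. The procedure selects among $p$ slices while fitting a $K$-dimensional subspace of the $m$-dimensional response space to the same data. We show that global and local minimizers pay very different prices for this fit. Let $K$ be fixed, let $m\le e^p$, and multiply the usual weights by any $c>1$. With high probability, a global minimizer with $R$ discoveries has at most $C\{1+R(R/p)^{c-1}\}$ false ones, where $C$ does not depend on $m$, $p$ or the coefficient tensor. The additive term cannot be smaller than $K$. In contrast, let $K=1$, $c\ge1$ and $\log p\ll m\le p^\alpha$ with $\alpha<1/2$. With high probability the null model then has exponentially many strict local minimizers with order $m/\log p$ false discoveries, and each attracts the proximal DC algorithm. If $c^2(1-\alpha)>1$, this order is exact among local minimizers with at most $p^\alpha$ discoveries, while global minimizers of that size make a bounded number of false discoveries.

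## 1. Introduction

Tensor regression with matrix responses is used when a few of many covariates act on a network or an image through a low-dimensional structure. Given observations $\{(x_i,Y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^p$ and $Y_i\in\mathbb R^{p_1\times p_2}$, we consider the model
$$
\mathcal Y=\mathcal B^*\times_3X+\mathcal E, \tag{1}
$$
where $\mathcal B^*\in\mathbb R^{p_1\times p_2\times p}$ has $s$ nonzero frontal slices and $\mathcal E$ has i.i.d. $N(0,\sigma^2)$ entries. Chen and Luo (2022) select slices with TgSLOPE, which combines a group SLOPE penalty with a rank-$K$ factorization. One factor has order $Km$ parameters, where $m=p_1p_2$, and it can align itself with the noise in the null slices. Our goal is to determine how many false discoveries this alignment produces.

### 1.1 Related Work

Under an orthogonal design, SLOPE with Benjamini–Hochberg weights controls the false discovery rate (FDR) (Bogdan et al., 2015), and so does group SLOPE (Brzyski et al., 2019). For Gaussian designs, multiplying the weights by a constant $c>1$ gives sharp minimaxity (Su and Candès, 2016), and it gives a vanishing FDR for sparse and strong signals (Kos and Bogdan, 2020). These results concern convex problems, in which no subspace is estimated.

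For sparse reduced-rank regression, Chen and Huang (2012) prove selection consistency in fixed dimension. Bunea et al. (2012) and She (2017) prove oracle inequalities in high dimension. Their remainders contain a term of order $Km$, and so does She's bound on the complexity of the selected model. We know of no bound on the number of false discoveries that avoids this term for arbitrary signals.

Chen and Luo (2022) state that TgSLOPE controls the FDR in finite samples, and they compute it by a proximal difference-of-convex algorithm with extrapolation (pDCAe; Wen et al., 2018). Their proof starts from any local minimizer and treats the fitted subspace as independent of the noise. That step is not valid, and Proposition 4 below records an elementary counterexample to the statement. It remains to ask how much of the conclusion survives, and for which minimizers.

### 1.2 Our Contributions

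All our results assume $X^\top X=I_p$ and a known $\sigma$.

Our first result bounds the false discoveries of global minimizers (Theorem 2). It assumes nothing about the rank, strength or spectrum of $\mathcal B^*$, and it allows any fixed compact constraint on the subspace. For fixed $K$, the dimension $m$ enters only the failure probability, which is $O(\log(em)/p^2)$. With weights inflated by any $c>1$, the false discovery proportion therefore vanishes whenever the number $R$ of discoveries satisfies $R\to\infty$ and $R/p\to0$, provided that $\log m=o(p^2)$.

Our second result shows that this guarantee cannot be extended to local minimizers (Theorem 6). At rank one and for every $c\ge1$, we construct exponentially many strict local minimizers with $N$ discoveries, all false. The construction needs $N\to\infty$, $s\le N\le p^\alpha$ with $\alpha<1/2$, $m$ at least a constant multiple of $N\log p$, and true slices of norm $o(\sigma\sqrt m)$. A matching upper bound (Proposition 7) identifies $m/\log p$ as the exact worst-case order, in the range stated in the abstract.

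### 1.3 Notation and preliminaries

We write $\mathcal M_3$ for the mode-3 unfolding, $\odot$ for the Khatri–Rao product, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The rows of $W$ are $w_j$, and $W_{-S}$ is $W$ with the rows in $S$ set to zero. The indicator vector of $S$ is $\mathbf 1_S$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

We use four standard facts.

- If $f$ is $L$-Lipschitz and $g$ is standard normal, then $\Pr(f(g)-\mathbb Ef(g)\ge t)\le e^{-t^2/2L^2}$ (Boucheron et al., 2013, Theorem 5.6).
- A $k\times m$ standard normal matrix $G$ satisfies $\Pr(\|G\|_2>\sqrt k+\sqrt m+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001).
- For $x\ge0$, $\varphi(x)/(1+x)\le\bar\Phi(x)\le e^{-x^2/2}$.
- The unit sphere of $\mathbb R^K$ has an $r$-net of size at most $(1+2/r)^K$.

The rest of the article is arranged as follows. Section 2 describes the estimate. Section 3 treats global minimizers, and Section 4 treats local minimizers and pDCAe. Section 5 concludes. The proofs are collected in the Appendix.

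## 2. Model

### 2.1 TgSLOPE estimate

For weights $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_1>0$, define the norm
$$
J(W)=\max_\pi\sum_{j=1}^p\lambda_{\pi(j)}\|w_j\|,\qquad W\in\mathbb R^{p\times K},
$$
where $\pi$ ranges over permutations. Let $\mathbb H$ be a nonempty compact subset of $\mathbb H_{\rm St}=\{H\in\mathbb R^{m\times K}:H^\top H=I_K\}$ that does not depend on the data. The TgSLOPE problem is
$$
\min_{W\in\mathbb R^{p\times K},\ H\in\mathbb H}\ \tfrac12\|\mathcal M_3(\mathcal Y)-XWH^\top\|_F^2+J(W). \tag{2}
$$
Chen and Luo (2022) formulate their model with $H=U_2\odot U_1$ for column-orthogonal $U_1,U_2$, and they solve the relaxation $\mathbb H=\mathbb H_{\rm St}$. Problem (2) covers both choices.

Put $Y=X^\top\mathcal M_3(\mathcal Y)$ and $B^*=\mathcal M_3(\mathcal B^*)$. Since $X^\top X=I_p$, we have $Y=B^*+Z$, where $Z\in\mathbb R^{p\times m}$ has i.i.d. $N(0,\sigma^2)$ entries. Problem (2) is then equivalent to maximizing
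$$
\Psi(W,H)=\langle Y,WH^\top\rangle-\tfrac12\|W\|_F^2-J(W). \tag{3}
$$
The maximum $M(Y)$ is a finite convex function of $Y$, and every optimal $\hat B=\hat W\hat H^\top$ is a subgradient of it. Hence $\hat B=\nabla M(Y)$ almost surely.

### 2.2 Discoveries and weights

Let $\mathcal N$ be the set of zero rows of $B^*$. The *discoveries* of $W$ are its nonzero rows. We write $R$ for their number and $V$ for the number of them in $\mathcal N$. The tensor group FDR is ${\rm TgFDR}=\mathbb E[V/\max\{R,1\}]$. Our main example of weights is
$$
\lambda_j=c\,\sigma F_{\chi_K}^{-1}(1-qj/p),\qquad 0<q<1,\quad c\ge1. \tag{4}
$$
The choice of Chen and Luo (2022) is $c=1$. The following optimality conditions are proved in Appendix A.

**Lemma 1.** *Fix $H\in\mathbb H_{\rm St}$ and let $W$ maximize $\Psi(\cdot,H)$, with $R\ge1$. Write each nonzero row as $w_j=\eta_ju_j$ with $\eta_j>0$ and $\|u_j\|=1$. Then $H^\top y_j=(\eta_j+\mu_j)u_j$ with $\mu_j\ge\lambda_R$. Moreover, every set $S$ of discoveries satisfies*
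$$
\sum_{j\in S}\mu_j\le\sum_{i\le|S|}\lambda_i,\qquad J(W)\ge J(W_{-S})+\lambda_R\sum_{j\in S}\eta_j .
$$

## 3. Statistical Results

This section concerns global minimizers of (2). The proofs are in Appendix B.

### 3.1 Upper Bound

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Let $0<\epsilon\le1/2$, $A\ge1$ and $\kappa=A/\epsilon$, and suppose that*
$$
\lambda_j^2\le A^2\big\{\lambda_p^2+\sigma^2(K+\log(ep/j))\big\},\qquad 1\le j\le p. \tag{5}
$$
*For any $\mathcal B^*$ and any $\mathbb H$, with probability at least $1-C_0\log(em)/p^2$, every global minimizer of (2) with $R\ge1$ satisfies both*
$$
V\le\kappa^{C_0K}\Big\{1+p\,e^{-(1-\epsilon)\lambda_R^2/2\sigma^2}\Big\} \tag{6}
$$
*and*
$$
V\le\kappa^{C_0}\log(emp)\Big\{K+\kappa^{C_0K}p\,e^{-(1-\epsilon)\lambda_R^2/2\sigma^2}\Big\}. \tag{7}
$$

If $H$ were fixed in advance, about $p\,e^{-\lambda^2/2\sigma^2}$ null slices would exceed a large threshold $\lambda$, up to a power of $\lambda/\sigma$. Theorem 2 says that a global search over $\mathbb H$ changes this count very little, however large $\mathbb H$ is.

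**Corollary 3.** *For the weights (4), each of the following holds for all global minimizers with probability at least $1-C_0\log(em)/p^2$.*

*(a) If $c>1$ and $1<b<c^2$, then $V\le C\{1+R(R/p)^{b-1}\}$ with $C=C(K,c,b,q)$. If in addition $q\le q_0(K,c,b)$, then $R\le2s+C$ and $V\le C\{1+s(s/p)^{b-1}\}$.*

*(b) If $c>1$, there are $c_0,C>0$ depending only on $c$ and $q$ such that $V\le CK\log(emp)$ whenever $K\le c_0\log p$ and $R\le p^{c_0}$.*

*(c) If $c=1$, then $V\le\{\log(e^2p/q)\}^{CK}(1+qR)$ for a universal $C$.*

**Remark.** By part (a), $V$ is bounded by a constant whenever $R\le p^\alpha$ with $\alpha<1-1/c^2$. Also, if the selected set is reported only when $R_0\le R\le p/R_0$, then for every $\mathcal B^*$
$$
{\rm TgFDR}\le C(R_0^{-1}+R_0^{1-b})+C_0\log(em)/p^2 .
$$
Part (c) is informative only when $q$ is below a negative power of $\log p$. We make no claim for $c=1$ and fixed $q$.

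**Remark.** Constant weights satisfy (5) with $A=1$. Hence the rank-constrained group Lasso with $\lambda=c\sigma\sqrt{2\log p}$ and $c>1$ makes at most $C(K,c)$ false discoveries, with the same probability. For $K=1$ this estimator is $\ell_1$-penalized sparse PCA.

### 3.2 Lower Bound

The additive term in Theorem 2 cannot be removed.

**Proposition 4.** *Let $\mathbb H=\mathbb H_{\rm St}$. If at least $K$ rows of $Y$ have norm greater than $\lambda_1$, then every global minimizer has $V\ge K-s$. In particular, if $\mathcal B^*=0$, $p\ge2K$ and $m\ge2\lambda_1^2/\sigma^2$, then $V\ge K$ with probability at least $1-2e^{-m/11}$.*

Thus TgFDR can tend to one. For fixed $K$, the bounded count in Corollary 3(a) is the best possible up to a constant. The bound of Corollary 3(b) is the best possible up to a logarithmic factor.

### 3.3 Two Mechanisms

The proof of Theorem 2 never covers $\mathbb H$ by a net. It uses instead that the law of $Y$ is invariant under rotations of the null rows, while the penalty is not.

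Suppose first that many false discoveries have nearly equal sizes $\eta_j$. A rotation can merge them into $K$ rows, which saves most of their penalty and leaves the law of the fit unchanged. Gaussian concentration then shows that the unmerged solution is rarely optimal.

Suppose next that the sizes are very different. Then an infinitesimal rotation moves weight from the small rows to the large ones. Its effect is controlled by the following inequality, which we apply to the convex function $M$.

**Lemma 5.** *Let $T:\mathbb R^d\to\mathbb R$ be convex, let $\Omega$ be a skew-symmetric $d\times d$ matrix, and let $g\sim N(0,I_d)$. Then*
$$
\mathbb E\exp\Big\{\langle g,\Omega\nabla T(g)\rangle-\tfrac12\|\Omega\nabla T(g)\|^2\Big\}\le1 .
$$

**Remark.** The lemma is proved by a change of variables, in the manner of the classical theory of monotone shifts of Gaussian measure (Üstünel and Zakai, 2000). For smooth $T$, a variance version follows from the second order Stein formula of Bellec and Zhang (2021). The exponential form lets us take a union bound over sets of slices.

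## 4. Local Minimizers and Proximal DCA

In this section $K=1$, $\mathbb H=\mathbb H_{\rm St}$, and the weights are (4). The proofs are in Appendix C.

### 4.1 DC Reformulation

For $Y^\top w\neq0$, the optimal subspace is $h(w)=Y^\top w/\|Y^\top w\|$. Eliminating it from (2) gives the DC objective
$$
F(w)=\tfrac12\|w\|^2+J(w)-\|Y^\top w\| .
$$
Since $X^\top X=I_p$, the extrapolation terms in pDCAe cancel. For every choice of extrapolation parameters, the iteration is
$$
w^{(k+1)}={\rm Prox}_J\big(Yh(w^{(k)})\big). \tag{8}
$$
This is a sorted version of the generalized power method (Journée et al., 2010). Call $w\ne0$ *stable* if it is a strict local minimizer of $F$ and (8) reaches it in at most two steps from every point of some neighborhood. In that case $(w,h(w))$ is a strict local minimizer of (2).

### 4.2 Worst-Case Number of False Discoveries

**Theorem 6.** *Fix $c\ge1$, $0<q<1$ and $0<\alpha<1/2$. Let $p\to\infty$ and $N\to\infty$, with*
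$$
s\le N\le p^\alpha,\qquad m\ge4N\lambda_1^2/\sigma^2,\qquad \max_j\|b_j^*\|=o(\sigma\sqrt m).
$$
*With probability tending to one, there are at least $\exp\{(1-o(1))N\log(p/N)\}$ sets $S\subset\mathcal N$ of size $N$ for which a positive multiple of $\mathbf 1_S$ is stable. Each of these points has $V=R=N$.*

On the exponential scale, the number of such sets equals the number of all sets of size $N$.

**Remark.** These minimizers are created by the sorting in the penalty. SLOPE is known to tie coefficients (see Schneider and Tardivel, 2022). Here a tied cluster is held together by the gaps between consecutive weights, and inflating the weights only widens those gaps. Obstructions to local search in sparse PCA are also known (Ben Arous et al., 2020), but they concern recovery of a planted vector under a sparsity constraint.

**Proposition 7.** *Fix $c>1$, $0<q<1$ and $0<\alpha<1-1/c^2$. With probability tending to one, every $w={\rm Prox}_J(Yh)$ with $\|h\|=1$ and $R\le p^\alpha$ satisfies $V\le C(1+m/\log p)$, where $C=C(c,q,\alpha)$.*

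The proposition applies to every local minimizer of (2) with $R\le p^\alpha$. Now let $\mathcal B^*=0$, $\alpha<\min\{1/2,1-1/c^2\}$ and $\log p\ll m\le p^\alpha$, and take $N=\lfloor\sigma^2m/4\lambda_1^2\rfloor$ in Theorem 6. Among solutions with at most $p^\alpha$ discoveries, the largest $V$ is then of exact order $m/\log p$ for local minimizers and is bounded for global ones.

### 4.3 Separation under a Correctly Specified Signal

**Corollary 8.** *Fix $c>1$, $q\le q_0(1,c,c)$ and $0<\alpha<1/2$. Let $s=\lfloor p^\alpha\rfloor$ and $p\le m\le e^p$. Let $B^*=\beta\mathbf 1_{S^*}h^{*\top}$ with $|S^*|=s$, $\|h^*\|=1$ and $\beta=\sigma\sqrt m\,s^{-1/4}$. As $p\to\infty$, the global minimizer satisfies $V/R\to0$ and $(R-V)/s\to1$ in probability. On the same data, with probability tending to one, there are $\exp\{(1-o(1))s\log(p/s)\}$ stable points with $V=R=s$.*

## 5. Conclusions

In this article we separate the false discoveries of global and local TgSLOPE minimizers under an orthogonal design. For fixed rank and slightly inflated weights, a global search over the subspace adds only a bounded term to a vanishing false discovery proportion, when $R=o(p)$. At rank one, a local minimizer can instead make one false discovery for every $O(\log p)$ parameters of the subspace. Convergence to a local minimizer is therefore not enough for a selection guarantee.

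Several questions remain. We do not know whether the additive term in (6) can be made linear in $K$, or whether the logarithmic factor in Corollary 3(c) is needed. Theorem 6 is proved only at rank one, and it does not say which initializations reach the stable points. It would also be interesting to find a polynomial-time method for (2) that retains the bound of Theorem 2.

## Appendix A. Proof of Lemma 1

Throughout the Appendix we take $\sigma=1$.

Rotating a row does not change $J$. Hence a nonzero $w_j$ is a positive multiple of $H^\top y_j$, which defines $\mu_j$.

Decrease each $\eta_j$, $j\in S$, by some $t_j\in[0,\eta_j]$. Sort the modified rows by norm, keeping the $R$ original discoveries in the first $R$ places. Using this ordering for $W$ shows that $J$ has decreased by at least $\lambda_R\sum_St_j$. The choice $t_j=\eta_j$ gives the last claim. For a single small $t$, optimality gives $t(\lambda_R-\mu_j)-t^2/2\le0$, so $\mu_j\ge\lambda_R$.

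Finally, increasing every $\eta_j$, $j\in S$, by $t$ increases $J$ by at most $t\sum_{i\le|S|}\lambda_i$. Optimality and $t\downarrow0$ give the bound on $\sum_S\mu_j$. $\Box$

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 5

Assume first that $T$ is smooth, and put $\tau(x)=x-\Omega\nabla T(x)$.

The map $\tau$ is injective. Indeed, if $\tau(x)=\tau(y)$, then $x-y=\Omega v$ with $v=\nabla T(x)-\nabla T(y)$, so $\langle x-y,v\rangle=0$. This inner product is the sum of the two nonnegative quantities
$$
T(y)-T(x)-\langle\nabla T(x),y-x\rangle\quad\text{and}\quad T(x)-T(y)-\langle\nabla T(y),x-y\rangle .
$$
Both therefore vanish, and the tangent plane at $x$ also supports $T$ at $y$. Thus $v=0$ and $x=y$.

With $Q=\nabla^2T(x)\succeq0$, the Jacobian of $\tau$ is $\det(I-\Omega Q)=\det(I-Q^{1/2}\Omega Q^{1/2})$. This is at least $1$, because the nonzero eigenvalues of a real skew-symmetric matrix form conjugate imaginary pairs. If $\varphi_d$ is the density of $g$, then
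$$
1\ge\int\varphi_d(\tau(x))\,dx=\int\varphi_d(x)\exp\Big\{\langle x,\Omega\nabla T(x)\rangle-\tfrac12\|\Omega\nabla T(x)\|^2\Big\}dx .
$$

For general $T$, convolve with a smooth, nonnegative, compactly supported approximate identity. The resulting functions are convex, and their gradients converge almost everywhere to $\nabla T$. Fatou's lemma completes the proof. $\Box$

### B.2 Two Bounds for a Fixed Set of Null Slices

Let $\Lambda_k=(k^{-1}\sum_{i\le k}\lambda_i^2)^{1/2}$, which is nonincreasing in $k$. In this subsection $0<\gamma\le\delta\le1/60$ and $0<\ell\le\lambda_1$. The integer $N\le p$ is a multiple of $K$, the integer $N'$ satisfies $\delta N\le N'\le N$, and
$$
\gamma\Lambda_{N'}\le\delta\ell,\qquad \lambda_1\sqrt{K/N}\le\delta\ell . \tag{9}
$$
For a discovery $j$ of a global minimizer, we use the notation of Lemma 1 and put $\tilde\eta_j=\max\{\eta_j,\delta\ell\}$.

**Lemma 9.** *Fix $S\subset\mathcal N$ with $|S|=N$, unit vectors $\theta_j\in\mathbb R^K$ for $j\in S$, and $a>0$. Consider the event that some global minimizer has $\lambda_R\ge\ell$, selects all of $S$, and satisfies $\|\tilde\eta_ju_j-a\theta_j\|\le\gamma a$ for all $j\in S$. Its probability is at most $\exp\{-(1-14\delta)N\ell^2/2\}$.*

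*Proof.* Let $\mathbb D$ be the set of $(W,H)$ with $H\in\mathbb H$ and $\|w_j-a\theta_j\|\le\gamma a$ for all $j\in S$. Define
$$
T(Z)=\max_{(W,H)\in\mathbb D}\Big\{\langle B^*+Z,WH^\top\rangle-\tfrac12\|W\|_F^2-J(W_{-S})\Big\}.
$$

*Step 1: an upper bound on $M$ on the event.* Put $f_j(t)=t\{\eta_j+\mu_j-(1-\delta)\ell\}-t^2/2$. By Lemma 1,
$$
M(Y)\le\Psi(\hat W_{-S},\hat H)+\sum_{j\in S}f_j(\eta_j).
$$
Since $\mu_j\ge\ell$, the function $f_j$ increases on $[0,\eta_j+\delta\ell]$. Hence $f_j(\eta_j)\le f_j(\tilde\eta_j)$. Replacing the rows $j\in S$ of $\hat W$ by $\tilde\eta_ju_j$ gives a point of $\mathbb D$, and $\tilde\eta_j\ge(1-\gamma)a$. Therefore
$$
M(Y)\le T(Z)-(1-\delta)\ell\sum_{j\in S}\tilde\eta_j\le T(Z)-(1-2\delta)\ell aN . \tag{10}
$$

*Step 2: a lower bound on $M$.* Let $\Theta\in\mathbb R^{p\times K}$ have rows $\theta_j$ on $S$ and zero rows elsewhere. Split $S$ into $L=N/K$ sets $S_1,\dots,S_L$ of size $K$. Since $\Theta$ has rank at most $K$, there are orthogonal $p\times p$ matrices $O_l$ that fix every coordinate outside $S$ and for which $O_l\Theta$ is supported on the rows $S_l$. As $S\subset\mathcal N$, we have $O_l^\top B^*=B^*$.

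For $(W,H)\in\mathbb D$, write $W=W_{-S}+a\Theta+E$, where $E$ is supported on $S$ and $\|E\|_F\le\gamma a\sqrt N$. The triangle and Cauchy–Schwarz inequalities and (9) give
$$
J(O_lW)\le J(W_{-S})+\lambda_1a\sqrt{KN}+\gamma aN\Lambda_N\le J(W_{-S})+2\delta\ell aN .
$$
Evaluating $\Psi$ at $(O_lW,H)$ and maximizing over $\mathbb D$, we get
$$
M(Y)\ge T(O_l^\top Z)-2\delta\ell aN,\qquad 1\le l\le L. \tag{11}
$$

*Step 3: concentration.* By (10) and (11), the event implies
$$
D(Z):=T(Z)-\frac1L\sum_{l=1}^LT(O_l^\top Z)\ge(1-4\delta)\ell aN .
$$
Condition on the rows of $Z$ outside $S$. Each $O_l^\top Z$ has the same conditional law as $Z$, so $D$ has conditional mean zero.

As a function of the rows in $S$, $T$ is $(1+\gamma)a\sqrt N$-Lipschitz. The average in $D$ is a maximum of affine functions of these rows. Their gradients have the form $L^{-1}\sum_lO_l(a\Theta+E_l)H_l^\top$, with $H_l\in\mathbb H$ and $\|E_l\|_F\le\gamma a\sqrt N$. The matrices $O_l\Theta H_l^\top$ have disjoint row supports and Frobenius norm $\sqrt N$. So each gradient has norm at most
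$$
a\sqrt{N/L}+\gamma a\sqrt N\le2\delta a\sqrt N,
$$
where we used $\sqrt{K/N}\le\delta$, a consequence of (9).

Thus $D$ is $(1+3\delta)a\sqrt N$-Lipschitz. Gaussian concentration and the inequality $(1-4\delta)^2/(1+3\delta)^2\ge1-14\delta$ give the result. $\Box$

**Lemma 10.** *Fix disjoint $S,P\subset\mathcal N$ with $|S|=N$ and $|P|=N'$, and fix $a>0$. Consider the event that some global minimizer has $\lambda_R\ge\ell$, selects all of $S\cup P$, and satisfies*
$$
\langle u_i,u_j\rangle\ge1-\delta\ \text{ and }\ \eta_j\le\gamma\eta_i\quad(i\in P,\ j\in S),\qquad (1-\delta)a\le\frac1{N'}\sum_{i\in P}\eta_i\le a .
$$
*Its probability is at most $\exp\{-(1-7\delta)N\ell^2/2\}$.*

*Proof.* Let $\vartheta=\ell/(N'a)$ and $\Omega=\vartheta(\mathbf 1_S\mathbf 1_P^\top-\mathbf 1_P\mathbf 1_S^\top)$. Left multiplication by $\Omega$ is a skew-symmetric operator on $\mathbb R^{p\times m}$. Lemma 5, applied to $Z\mapsto M(B^*+Z)$, gives $\mathbb Ee^\Gamma\le1$ for
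$$
\Gamma=\langle Z,\Omega\hat B\rangle-\tfrac12\|\Omega\hat B\|_F^2 .
$$

On the event, put $t=\sum_P\eta_i$. Then $(1-\delta)\ell\le\vartheta t\le\ell$ and $\sum_S\eta_j\le\gamma Nt/N'$. The rows of $Y$ and $Z$ agree on $S\cup P$, so Lemma 1 yields
$$
\begin{aligned}
\langle Z,\Omega\hat B\rangle&=\vartheta\sum_{j\in S}\sum_{i\in P}\langle u_i,u_j\rangle\{(\eta_j+\mu_j)\eta_i-(\eta_i+\mu_i)\eta_j\}\\
&=\vartheta\sum_{j\in S}\sum_{i\in P}\langle u_i,u_j\rangle(\mu_j\eta_i-\mu_i\eta_j)\\
&\ge\vartheta\Big\{(1-\delta)N\ell t-N'\Lambda_{N'}\cdot\frac{\gamma Nt}{N'}\Big\}\ge(1-3\delta)N\ell^2 .
\end{aligned}
$$
Moreover,
$$
\|\Omega\hat B\|_F^2=\vartheta^2\Big\{N\Big\|\sum_P\hat w_i\Big\|^2+N'\Big\|\sum_S\hat w_j\Big\|^2\Big\}\le\vartheta^2t^2N(1+\gamma^2N/N')\le(1+\delta)N\ell^2 .
$$
Hence $\Gamma\ge(1-7\delta)N\ell^2/2$ almost surely on the event, and Markov's inequality applies. $\Box$

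### B.3 Proof of Theorem 2

Below, $C_1$ is a large universal constant, and $C$ denotes universal constants. Note that $\kappa\ge2$ and $\epsilon\ge1/\kappa$. Put $\delta=\epsilon/30$ and $\gamma=\delta/(2A)=1/(60\kappa)$.

*Step 1: parameters.* Fix $\ell\in\{\lambda_1,\dots,\lambda_p\}$ and consider minimizers with $\lambda_R=\ell$. Let $N$ be the least multiple of $K$ with
$$
N\ge C_1K\kappa^2+\kappa^{C_1K}p\,e^{-(1-\epsilon)\ell^2/2}. \tag{12}
$$
If $N>p$, then $V<N$ and both claims hold. So assume $N\le p$. Then (12) forces $\ell^2\ge C_1K$.

Let $N'=\lceil\delta N\rceil$. By (12), $p\,e^{-\ell^2/2}\le N'\le2\delta N$, so $\log(ep/N')\le1+\ell^2/2$. Since $\lambda_p\le\ell$ and $k^{-1}\sum_{i\le k}\log(ep/i)\le1+\log(ep/k)$, condition (5) gives
$$
\Lambda_{N'}^2\le A^2(\ell^2+K+2+\ell^2/2)\le4A^2\ell^2 .
$$
This is the first condition in (9). For the second we distinguish two cases.

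- If $\ell^2\ge\log p$, then $\lambda_1^2\le3A^2\ell^2$ by (5), and $N\ge C_1K\kappa^2$.
- If $\ell^2<\log p$, then $\lambda_1^2\le3A^2\ell^2\sqrt p$, and $N\ge\kappa^{C_1K}\sqrt p$.

In both cases, for $C_1$ large enough, the second condition in (9) holds and
$$
N\epsilon\ell^2\ge C_1\log p . \tag{13}
$$

*Step 2: discretization.* Outside an event of probability $p^{-2}$, all rows of $Z$ have norm at most $\rho=\sqrt m+\sqrt{6\log p}$. We discard this event. Then every false discovery has $\eta_j\le\rho$.

Put $a_k=\delta\ell(1-\gamma/2)^{-k}$ for $k\ge0$, stopping at the first $k$ with $a_k\ge\rho$. Call the intervals $((1-\gamma/2)a_k,a_k]$ *windows*. They contain $\tilde\eta_j$ for every false discovery. Their number $G$ satisfies
$$
G\le C\kappa^2\log(emp)\le C\kappa^2p\log(em).
$$
Fix also a $\gamma/2$-net of the unit sphere of $\mathbb R^K$, of size at most $(5/\gamma)^K$. Assign each $u_j$ to a nearest net point. This divides the false discoveries into *classes*, within which $\langle u_i,u_j\rangle\ge1-\delta$.

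*Step 3: two unlikely events.* Let $\mathcal A_1$ be the event that some window contains $\tilde\eta_j$ for $N$ false discoveries. In that case Lemma 9 applies, with $a=a_k$ and with net points $\theta_j$. A union bound, (12) and $14\delta\le\epsilon/2$ give
$$
\Pr(\mathcal A_1)\le G\Big\{\frac{ep}N\Big(\frac5\gamma\Big)^Ke^{-(1-14\delta)\ell^2/2}\Big\}^N\le G\,e^{-N-N\epsilon\ell^2/4}.
$$

Let $\mathcal A_2$ be the event that some class contains sets $S$ and $P$, of sizes $N$ and $N'$, with $\max_S\tilde\eta_j\le\gamma\min_P\tilde\eta_i$. Then $\tilde\eta_i=\eta_i$ on $P$, and the mean of these $\eta_i$ lies in some window. So Lemma 10 applies with some $a=a_k$. Since $\binom p{N'}\le\exp\{2\delta N(1+\ell^2/2)\}$,
$$
\Pr(\mathcal A_2)\le G\Big\{\frac{e^2p}Ne^{-(1-9\delta)\ell^2/2}\Big\}^N\le G\,e^{-N-N\epsilon\ell^2/4}.
$$

By (13) and $N\ge\kappa^2$, each bound is at most $C\log(em)/p^3$. Summing over the at most $p$ values of $\ell$ gives the stated failure probability.

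*Step 4: counting.* Outside $\mathcal A_1$ we have $V\le GN$, which gives (7).

Outside $\mathcal A_1\cup\mathcal A_2$, take a class with at least $N+N'$ members. Let $P$ consist of the $N'$ members with the largest $\tilde\eta_j$, and let $S$ consist of the $N$ members with the smallest. The remaining members have $\tilde\eta_j$ between $\max_S\tilde\eta_j$ and $\min_P\tilde\eta_i$, and the ratio of these endpoints is less than $1/\gamma$. Such an interval meets at most $2+(2/\gamma)\log(1/\gamma)$ windows. Summing over the classes,
$$
V\le(5/\gamma)^K\{4+(2/\gamma)\log(1/\gamma)\}N,
$$
which gives (6). $\Box$

### B.4 Proof of Corollary 3

Put $Q_j=F_{\chi_K}^{-1}(1-qj/p)$. Gaussian concentration gives $Q_j\le\sqrt K+\sqrt{2\log(p/qj)}$. Hence (5) holds with $A=c\sqrt{3\log(e/q)}$. Since $qj/p\ge2\bar\Phi(Q_j)$, we also have
$$
e^{-Q_j^2/2}\le2(1+Q_j)\,qj/p . \tag{14}
$$

(a) Choose $\epsilon\le1/2$ with $(1-\epsilon)c^2>b$. By (14),
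$$
e^{-(1-\epsilon)\lambda_R^2/2}\le C'(qR/p)^b,\qquad C'=C'(b,c). \tag{15}
$$
Then (6) gives $V\le C_*\{1+C'q^bR(R/p)^{b-1}\}$ with $C_*=\kappa^{C_0K}$. The constant $C_*$ grows like a power of $\log(e/q)$, so $C_*C'q^b\le1/2$ for all $q\le q_0(K,c,b)$. For such $q$ we get $V\le C_*+R/2$. Together with $R\le s+V$, this gives $R\le2s+2C_*$. Substituting this bound proves the last claim.

(b) Insert (15), with $b=c$, into (7). If $K\le c_0\log p$ and $R\le p^{c_0}$, then $\kappa^{C_0K}p(R/p)^c\le1$ for small enough $c_0$.

(c) Take $\epsilon=1/\log(e^2p/q)$. Then $e^{\epsilon Q_R^2/2}\le e^{3K}$, and the claim follows from (6) and (14). $\Box$

### B.5 Proof of Proposition 4

Suppose that $R<K$. Then some unselected row has $\|y_j\|>\lambda_1$. Replace the $j$th row of $\hat B$ by $t\,y_j/\|y_j\|$. The new matrix has rank at most $K$, so it equals $WH^\top$ for some $H\in\mathbb H_{\rm St}$. The value of $\Psi$ increases by at least $t(\|y_j\|-\lambda_1)-t^2/2$, which is positive for small $t$. This contradiction shows that $R\ge K$, and so $V\ge K-s$.

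For the second claim, $\Pr(\chi_m^2\le m/2)\le e^{-m/11}$. By Markov's inequality, at least half of the rows have norm greater than $\lambda_1$ with probability at least $1-2e^{-m/11}$. $\Box$

## Appendix C. Proofs for Section 4

### C.1 A Criterion for Stability

Let $|S|=N\ge2$ and $\bar\lambda=N^{-1}\sum_{i\le N}\lambda_i$. Call $z\in\mathbb R^p$ *$S$-regular* if the following hold.

1. $t(z):=N^{-1}\sum_Sz_j-\bar\lambda>0$.
2. $\max_Sz_j-\min_Sz_j<1/\{2(1+\lambda_1)\}$.
3. For every $i\le p-N$, the $i$th largest of the $|z_j|$, $j\notin S$, is less than $\lambda_{N+i}$.

These conditions define an open set.

**Lemma 11.** *If $z=Yh(\mathbf 1_S)$ is $S$-regular, then $t(z)\mathbf 1_S$ is stable.*

*Proof.* Here $\lambda_i=c\,\bar\Phi^{-1}(qi/2p)$. Differentiating in $i$ and using $\bar\Phi(x)/\varphi(x)\ge1/(1+x)$ gives
$$
\lambda_i-\lambda_{i+1}\ge\frac1{N(1+\lambda_1)},\qquad i<N .
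$$
So for $1\le k<N$, the mean of $\lambda_1,\dots,\lambda_k$ exceeds the mean of $\lambda_{k+1},\dots,\lambda_N$ by at least $1/\{2(1+\lambda_1)\}$.

Let $z$ be any $S$-regular vector, and put $w_0=t(z)\mathbf 1_S$ and $v=z-w_0$. The entries $v_{(1)}\ge\dots\ge v_{(N)}$ of $v$ on $S$ have mean $\bar\lambda$. By condition 2, the corresponding difference of means for these entries is less than $1/\{2(1+\lambda_1)\}$. Hence
$$
\sum_{i\le k}(\lambda_i-v_{(i)})>0\quad(k<N),\qquad \sum_{i\le N}(\lambda_i-v_{(i)})=0. \tag{16}
$$

Let $d\in\mathbb R^p$ be small, with sorted entries $d_{(i)}$ on $S$ and sorted absolute values $d'_{(i)}$ off $S$. Then
$$
J(w_0+d)-J(w_0)=\sum_{i\le N}\lambda_id_{(i)}+\sum_{i\le p-N}\lambda_{N+i}d'_{(i)} .
$$
Subtract $\langle v,d\rangle$ and apply the rearrangement inequality. On $S$, use summation by parts with (16). Off $S$, use condition 3. The difference is at least a positive multiple of $d_{(1)}-d_{(N)}+\sum_id'_{(i)}$. Thus, with $d^\perp$ the component of $d$ orthogonal to $\mathbf 1_S$, there is $c_1>0$ such that
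$$
J(w_0+d)\ge J(w_0)+\langle z-w_0,d\rangle+c_1\|d^\perp\| . \tag{17}
$$
In particular $z-w_0\in\partial J(w_0)$, so ${\rm Prox}_J(z)=t(z)\mathbf 1_S$ for every $S$-regular $z$.

Now take $z=Yh$ with $h=h(\mathbf 1_S)$. For small $d$, the vector $Y^\top(w_0+d)$ equals $Y^\top d^\perp$ plus a positive multiple of $h$ that is bounded away from zero. Hence $\|Y^\top(w_0+d)\|\le\langle z,w_0+d\rangle+C\|d^\perp\|^2$. With (17),
$$
F(w_0+d)-F(w_0)\ge\tfrac12\|d\|^2+c_1\|d^\perp\|-C\|d^\perp\|^2>0
$$
for small $d\ne0$.

Finally, for $w$ near $w_0$, the vector $Yh(w)$ is $S$-regular. One step of (8) therefore gives a positive multiple of $\mathbf 1_S$, and the next step gives $w_0$. $\Box$

### C.2 Proof of Theorem 6

Let $p_0=p-s$, $\omega=1/\{3(1+\lambda_1)\}$ and $\pi=4N/p$. Define $\tau$ by $2\bar\Phi(\tau)=\pi$. Then $\tau^2\ge(2-o(1))(1-\alpha)\log p$ and $\tau<\lambda_{4N}$.

For $S\subset\mathcal N$ with $|S|=N$, put $g=N^{-1/2}\sum_Sy_j$, $h=g/\|g\|$ and $z=Yh$. Let $\mathcal F_S$ be the event that
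$$
\max_Sz_j-\min_Sz_j\le\omega\qquad\text{and}\qquad|z_j|\le\tau\ \text{ for all }j\in\mathcal N\setminus S .
$$
Let $\Xi$ be the number of sets $S$ for which $\mathcal F_S$ occurs.

*Step 1: first moment.* Let $r_k$ be the probability that $k$ independent standard normal variables have range at most $\omega$, with $r_0=r_1=1$. We claim that
$$
r_k\ge(\omega/5)\,r_{k-1}. \tag{18}
$$
For $k\ge2$, suppose that the first $k-1$ variables have range at most $\omega$, and let $\bar x$ be their mean. The allowed values of the last variable include an interval of length $\omega$ inside $[\bar x-\omega,\bar x+\omega]$. Its difference from $\bar x$ is independent of the centered first $k-1$ variables, and it is normal with variance in $[1,2]$. So its density on $[-1,1]$ is at least $1/5$, which proves (18).

The vector $g$ is standard normal. It is independent of the centered rows in $S$ and of the rows outside $S$. Hence $\mathcal F_S$ is independent of $g$, and
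$$
\Pr(\mathcal F_S)=r_N(1-\pi)^{p_0-N}.
$$
By (18) and $\log(1/\omega)=O(\log\log p)$, we get $\log\mathbb E\Xi\ge(1-o(1))N\log(p/N)$.

*Step 2: second moment.* Let $|S\cap S'|=k$, and let $g',h'$ correspond to $S'$. Condition on the sums of the rows over $S\cap S'$, $S\setminus S'$ and $S'\setminus S$. These determine $h$, $h'$ and $\varrho=\langle h,h'\rangle$.

The event $\mathcal F_S\cap\mathcal F_{S'}$ requires that the rows in $S\setminus S'$ have range at most $\omega$ along $h$, and that the rows in $S'\setminus S$ have range at most $\omega$ along $h'$. These two requirements are conditionally independent, and each has probability $r_{N-k}$.

Independently, each of the at least $p_0-2N$ null rows outside $S\cup S'$ must pass both threshold tests. It does so with probability $1-2\pi+\pi_2\le(1-\pi)^2(1+2\pi_2)$, where
$$
\pi_2=\Pr(|\zeta|>\tau,\ |\zeta'|>\tau)\le\min\big\{\pi,\ 4e^{-\tau^2/(1+|\varrho|)}\big\}
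$$
and $\zeta,\zeta'$ are standard normal with correlation $\varrho$. Using (18) and $N\pi\to0$,
$$
\frac{\Pr(\mathcal F_S\cap\mathcal F_{S'})}{\Pr(\mathcal F_S)^2}\le(1+o(1))(5/\omega)^{2k}\,\mathbb Ee^{2p\pi_2}.
$$

Put $\varrho_0=1/2-\alpha$. We always have $e^{2p\pi_2}\le e^{8N}$. When $|\varrho|\le\varrho_0$, we have $p\pi_2\to0$, because $2(1-\alpha)>1+\varrho_0$. There are two cases.

- If $k\le\varrho_0N/2$, the coordinates of $g$ and $g'$ have correlation $k/N\le\varrho_0/2$. Bernstein's inequality gives $\Pr(|\varrho|>\varrho_0)\le Ce^{-c_2m}$, with $C,c_2>0$ depending only on $\alpha$. Since $m/N\to\infty$, we get $\mathbb Ee^{2p\pi_2}=1+o(1)$.
- If $k>\varrho_0N/2$, then $e^{8N}\le e^{16k/\varrho_0}$.

So the ratio is at most $(1+o(1))\Delta^k$, uniformly in $k$, with $\Delta=25e^{16/\varrho_0}/\omega^2=O(\log p)$.

For two independent uniform $N$-subsets of $\mathcal N$, the overlap satisfies $\mathbb E\binom ki\le(N^2/p_0)^i/i!$. Hence
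$$
\frac{\mathbb E\Xi^2}{(\mathbb E\Xi)^2}\le(1+o(1))\exp(\Delta N^2/p_0)\to1 .
$$
Therefore $\Xi/\mathbb E\Xi\to1$ in probability.

*Step 3: almost all counted sets are regular.* Fix $S$ and condition on $\mathcal F_S$. Condition 2 of regularity holds. The vector $g$ is still standard normal, so $\|g\|>\sqrt m/2$ with probability $1-o(1)$. In that case $N^{-1}\sum_Sz_j=\|g\|/\sqrt N>\lambda_1$, and condition 1 holds.

For $j\notin\mathcal N$, $z_j$ equals $\langle b_j^*,g\rangle/\|g\|$ plus a standard normal variable. Since $s\le p^\alpha$ and $\|b_j^*\|=o(\sqrt m)$, with probability $1-o(1)$ all of these satisfy $|z_j|\le(1+o(1))\sqrt{\log p}<\tau$. Then every $|z_j|$ off $S$ is less than $\lambda_{4N}$, and condition 3 holds for $i\le3N$.

For $i>3N$, condition 3 can fail only if at least $i-N$ indices in $\mathcal N\setminus S$ have $|z_j|\ge\lambda_{N+i}$. Given $\mathcal F_S$, the number of such indices is binomial. Since $c\ge1$, its mean is at most
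$$
\frac{\{q(N+i)-4N\}_+}{1-\pi}\le q'(i-N),\qquad q'=\frac{1+q}2<1,
$$
for large $p$. By Chernoff's bound, the probability of failure at $i$ is at most $(q'e^{1-q'})^{i-N}$. The sum over $i>3N$ tends to zero because $N\to\infty$.

Thus the expected number of counted sets whose vector $z$ is not $S$-regular is $o(\mathbb E\Xi)$. Markov's inequality, Step 2 and Lemma 11 complete the proof. $\Box$

### C.3 Proof of Proposition 7

By a union bound, with probability at least $1-1/p$, every submatrix of $Z$ formed by $k\ge1$ rows has spectral norm at most $\sqrt m+\sqrt k+\sqrt{2(k+2)\log p}$. By Lemma 1, each false discovery has $|\langle y_j,h\rangle|\ge\lambda_R$. Hence
$$
\lambda_R\sqrt V\le\sqrt m+\sqrt V+\sqrt{2V\log p}+2\sqrt{\log p}.
$$
For $R\le p^\alpha$ we have $\lambda_R^2\ge(2-o(1))c^2(1-\alpha)\log p$. Since $c^2(1-\alpha)>1$, rearranging gives the claim. $\Box$

### C.4 Proof of Corollary 8

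Theorem 6 applies with $N=s$, which gives the stable points.

For the global minimizer, evaluate $\Psi$ at $(\beta\mathbf 1_{S^*},h^*)$. Since $\lambda_1=o(\beta)$, this gives $2M(Y)\ge(1-o_P(1))s\beta^2$. On the other hand, dropping the penalty and keeping the selected rows gives
$$
2M(Y)\le\big(\beta\sqrt{R-V}+\|Z\|_2\big)^2,
$$
and $\|Z\|_2=O_P(\sqrt m)=o_P(\beta\sqrt s)$. Hence $(R-V)/s\to1$ in probability, and in particular $R\to\infty$. Corollary 3(a) with $b=c$ gives $R\le2s+C$ and $V/R\le C/R+C(R/p)^{c-1}\to0$. $\Box$

## References

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

G. Ben Arous, A. S. Wein, and I. Zadik. Free energy wells and overlap gap property in sparse PCA. In *Conference on Learning Theory*, 2020.

M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE—adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 9, 2015.

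S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. Brzyski, A. Gossmann, W. Su, and M. Bogdan. Group SLOPE—adaptive selection of groups of predictors. *Journal of the American Statistical Association*, 114, 2019.

F. Bunea, Y. She, and M. H. Wegkamp. Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Annals of Statistics*, 40, 2012.

L. Chen and J. Z. Huang. Sparse reduced-rank regression for simultaneous dimension reduction and variable selection. *Journal of the American Statistical Association*, 107, 2012.

Y. Chen and Z. Luo. Group SLOPE penalized low-rank tensor regression. arXiv:2208.11391, 2022.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. Elsevier, 2001.

M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research*, 11, 2010.

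M. Kos and M. Bogdan. On the asymptotic properties of SLOPE. *Sankhyā A*, 82, 2020.

U. Schneider and P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. *Journal of Machine Learning Research*, 23, 2022.

Y. She. Selective factor extraction in high dimensions. *Biometrika*, 104, 2017.

W. Su and E. J. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*, 44, 2016.

A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

B. Wen, X. Chen, and T. K. Pong. A proximal difference-of-convex algorithm with extrapolation. *Computational Optimization and Applications*, 69, 2018.
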